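# Continuous-Time Mean-Variance Portfolio Selection: A Change of Control Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhou and Li on the continuous-time efficient frontier. The setting is theirs: bounded deterministic coefficients, nondegenerate volatility, and unconstrained square-integrable portfolios. An invertible change of the control variable turns the variance of the terminal wealth into a squared Hilbert norm, and its expected excess over the bond into an inner product with a deterministic function. In the new variable the efficient portfolios are the nonnegative multiples of that function. This gives the frontier, its existence, and the unique portfolio attaining each of its points. No auxiliary control problem, Riccati equation, Lagrange multiplier, or state price density is needed.

**Key Words.** Continuous time, Mean-variance, Efficient frontier, Change of control variable.

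**AMS Classification.** Primary 91G10, Secondary 93E20.

## 1. Introduction

In the model of Markowitz [13] an investor weighs the mean of the terminal wealth against its variance. Zhou and Li [19] treated this problem for continuous, unconstrained trading in a bond and several stocks, with bounded deterministic coefficients and nondegenerate volatility. Let $r$ be the interest rate, $x_0$ the initial wealth, and $\rho$ the squared length of the market price of risk, assumed not to vanish almost everywhere. Their main result [19, Theorem 6.1] says that the efficient frontier, provided it exists, satisfies

$$
\operatorname{Var}x(T)=\frac{e^{-\int_0^T\rho(t)dt}}{1-e^{-\int_0^T\rho(t)dt}}\Big(Ex(T)-x_0e^{\int_0^Tr(t)dt}\Big)^2. \tag{1.1}
$$

The variance contains the term $[Ex(T)]^2$, so ordinary dynamic programming does not apply to it. The known proofs deal with this in three main ways.

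The first replaces the variance by the mean-square distance to a target. One solves a linear-quadratic (LQ) or quadratic hedging problem for each target, relates these problems to the original one, and then determines the right target. The link is an embedding theorem in [11] and [19], and Lagrange duality in [12] and [18].

The second works with terminal payoffs; see [15], [1], and [3], and, for the related projection arguments, [10], [9], [5], [7], and [4]. It leads to the shortest earlier proof that we know. One introduces the state price density, proves that it prices every admissible wealth process, computes its second moment, and applies the Cauchy–Schwarz inequality. It then remains to replicate the extremal payoff and to show that a payoff determines its portfolio.

The third regards the problem as one of mean-field control; see [6], [8], and [14], and [16] and [2] for the general LQ theory. In its dynamic programming form, one fixes a weight between the two criteria, postulates a quadratic value function, solves differential equations for its coefficients, and verifies optimality.

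The purpose of this paper is to show that, in the setting of [19], one substitution can replace these constructions. Let $u$ be the portfolio, $\sigma$ the volatility, and $\theta$ the market price of risk, and set

$$
w=\sigma'u+\theta\,(x-Ex).
$$

Then $\operatorname{Var}x(T)$ is a weighted integral of $E|w|^2$, and $Ex(T)$ is an affine function of $w$. Moreover, $w$ can be prescribed freely. What is left is the problem of finding the shortest vector that has a given inner product with a given vector.

The closest earlier work is the mean-field one. Centering the state and completing the square, as in (3.5) below, are taken from it; see in particular [2, Section 3]. Using the content of a completed square as a new control is a familiar device in LQ theory, and the final projection is classical [10], [9]. Our contribution is the observation that a single invertible substitution, involving no weight or target, puts both criteria into normal form at once. We are not aware of an earlier derivation of (1.1) along these lines.

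Section 2 states the problem and the two standard facts that we use. Section 3 constructs the new control variable, and Section 4 derives the frontier. Section 5 contains some closing remarks.

## 2. Problem Formulation

Fix $T>0$ and a filtered complete probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\}_{t\ge0})$ carrying a standard $m$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. The filtration need not be generated by $W$.

**Notation.** A prime denotes transposition. We write $L^2_{\mathcal F}(0,T;R^k)$ for the space of measurable adapted $R^k$-valued processes $f$ with $E\int_0^T|f|^2dt<\infty$. Processes that agree $dt\times dP$-almost everywhere are identified. Ordinary differential equations are understood to hold almost everywhere, for absolutely continuous functions. The time variable is often omitted.

The market has a bond with interest rate $r(t)$, and $m$ stocks with appreciation rates $b_i(t)$ and $m\times m$ volatility matrix $\sigma(t)$. As in [19], we assume throughout:

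**(A)** The functions $r$, $b_i$, and $\sigma$ are deterministic, measurable, and bounded, and $\sigma(t)\sigma(t)'\ge\delta I$ on $[0,T]$ for some $\delta>0$.

Put $B=(b_1-r,\dots,b_m-r)$ and

$$
\theta=\sigma^{-1}B',\qquad \rho=|\theta|^2=B(\sigma\sigma')^{-1}B',\qquad a=x_0e^{\int_0^Tr(t)dt}. \tag{2.1}
$$

By (A), $\sigma^{-1}$ and $\theta$ are bounded. The number $a$ is the terminal wealth obtained by holding only the bond.

A portfolio $u(t)\in R^m$ lists the amounts invested in the stocks. With $v=\sigma'u$ we have $Bu=\theta'v$, so the wealth equation of [19] reads

$$
dx=(rx+\theta'v)\,dt+v'\,dW,\qquad x(0)=x_0. \tag{2.2}
$$

**Definition 2.1.** A portfolio $u$ is *admissible* if $u\in L^2_{\mathcal F}(0,T;R^m)$, or equivalently if $v\in L^2_{\mathcal F}(0,T;R^m)$.

**Definition 2.2.** One admissible portfolio *dominates* another if its $Ex(T)$ is at least as large and its $\operatorname{Var}x(T)$ is at least as small, with one of the two comparisons strict. An admissible portfolio that is not dominated is *efficient*. The pairs $(-Ex(T),\operatorname{Var}x(T))$ of the efficient portfolios form the *efficient frontier*.

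We use two textbook facts; see [17, Chapter 1].

**(F1)** If $v\in L^2_{\mathcal F}(0,T;R^m)$, then $N(t)=\int_0^tv'dW$ is a martingale and $EN(t)^2=E\int_0^t|v|^2ds$.

**(F2)** Let $\alpha$ and $\beta$ be bounded measurable deterministic functions with values in $R$ and $R^m$, and let $f\in L^2_{\mathcal F}(0,T;R)$ and $g\in L^2_{\mathcal F}(0,T;R^m)$. Then the equation $dx=(\alpha x+f)dt+(\beta x+g)'dW$, $x(0)=x_0$, has a unique continuous adapted solution, and $\sup_{t\le T}Ex(t)^2<\infty$.

We also need the usual formula for a second moment. If $dz=f\,dt+v'dW$ and $z(0)=0$, with $f$ and $v$ as above, then

$$
Ez(t)^2=E\int_0^t\big(2zf+|v|^2\big)\,ds. \tag{2.3}
$$

This follows from (F1) alone. Write $z=A+N$ with $A(t)=\int_0^tf\,ds$, and expand the square. We have $A(t)^2=2\int_0^tAf\,ds$ and $EN(t)^2=E\int_0^t|v|^2ds$, while Fubini's theorem and the martingale property give $E[A(t)N(t)]=E\int_0^tfN\,ds$.

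## 3. Construction of a New Control Variable

To an admissible portfolio with wealth $x$ we associate the process

$$
w=v+\theta\,(x-Ex). \tag{3.1}
$$

It belongs to $L^2_{\mathcal F}(0,T;R^m)$ by (F2). Our first result expresses both criteria through $w$ alone.

**Theorem 3.1.** *Under* (A), *every admissible portfolio satisfies*

$$
Ex(T)=a+E\int_0^Te^{\int_t^Tr\,ds}\,\theta'w\,dt, \tag{3.2}
$$

$$
\operatorname{Var}x(T)=E\int_0^Te^{\int_t^T(2r-\rho)ds}\,|w|^2\,dt. \tag{3.3}
$$

*Proof.* Since $Ew=Ev$, taking expectations in (2.2) gives

$$
\frac{d}{dt}Ex=r\,Ex+\theta'Ew,\qquad Ex(0)=x_0. \tag{3.4}
$$

The centered wealth $z=x-Ex$ satisfies $dz=[rz+\theta'(v-Ev)]dt+v'dW$ and $z(0)=0$. By (2.3) and $Ez=0$,

$$
\frac{d}{dt}Ez^2=2r\,Ez^2+E\big[2z\theta'v+|v|^2\big]=(2r-\rho)\,Ez^2+E|w|^2, \tag{3.5}
$$

where the last step uses $|w|^2=|v|^2+2z\theta'v+\rho z^2$. Solving the scalar linear equations (3.4) and (3.5) gives (3.2) and (3.3). □

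The next result shows that $w$ may be chosen freely.

**Theorem 3.2.** *Under* (A), *each $w\in L^2_{\mathcal F}(0,T;R^m)$ is associated with exactly one admissible portfolio. That portfolio is given by the feedback*

$$
\sigma'u=w-\theta\,(x-\xi),\qquad\text{where}\quad \dot\xi=r\xi+\theta'Ew,\quad \xi(0)=x_0. \tag{3.6}
$$

*Proof.* Under (3.6), equation (2.2) is of the type in (F2), so exactly one admissible portfolio obeys (3.6). Its mean satisfies

$$
\frac{d}{dt}(Ex-\xi)=(r-\rho)(Ex-\xi),\qquad Ex(0)-\xi(0)=0.
$$

Hence $Ex=\xi$, and (3.6) becomes (3.1). Conversely, any portfolio associated with $w$ has $Ex=\xi$ by (3.4), and so obeys (3.6). □

## 4. Efficient Frontier

Formulas (3.2) and (3.3) suggest the following inner product on $L^2_{\mathcal F}(0,T;R^m)$, and the following deterministic element of that space:

$$
\langle f,g\rangle=E\int_0^Te^{\int_t^T(2r-\rho)ds}f'g\,dt,\qquad h(t)=e^{\int_t^T(\rho-r)ds}\,\theta(t).
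$$

With this notation Theorem 3.1 reads

$$
Ex(T)=a+\langle h,w\rangle,\qquad \operatorname{Var}x(T)=\|w\|^2, \tag{4.1}
$$

and by Theorem 3.2 the admissible portfolios correspond one-to-one to the vectors $w$. Also,

$$
\kappa:=\|h\|^2=\int_0^T\rho(t)\,e^{\int_t^T\rho\,ds}\,dt=e^{\int_0^T\rho\,dt}-1. \tag{4.2}
$$

If $\kappa=0$, all portfolios have mean $a$. The only efficient one is then $w=0$, which corresponds to $u=0$.

Suppose $\kappa>0$, and write $w=ch+w^\perp$ with $c\in R$ and $\langle h,w^\perp\rangle=0$. Then

$$
Ex(T)=a+c\kappa,\qquad \operatorname{Var}x(T)=c^2\kappa+\|w^\perp\|^2. \tag{4.3}
$$

If $w^\perp\ne0$, then $ch$ dominates $w$. If $c<0$, then $0$ dominates $w$. If $w=ch$ with $c\ge0$, then (4.3) shows that every other vector with at least the same mean has strictly larger variance. Thus the efficient portfolios are exactly those with $w=ch$, $c\ge0$. For these, eliminating $c$ from (4.3) gives $\operatorname{Var}x(T)=(Ex(T)-a)^2/\kappa$, which is (1.1).

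To write these portfolios in the original variables, put $\gamma=a+ce^{\int_0^T\rho\,dt}$. For $w=ch$ the function $\xi$ in (3.6) is

$$
\xi(t)=\gamma e^{-\int_t^Tr\,ds}-ce^{\int_t^T(\rho-r)ds},
$$

as one checks by differentiating and by setting $t=0$. Therefore $w+\theta\xi=\theta\gamma e^{-\int_t^Tr\,ds}$, and (3.6) becomes

$$
u(t)=[\sigma(t)\sigma(t)']^{-1}B(t)'\Big(\gamma e^{-\int_t^Tr\,ds}-x(t)\Big). \tag{4.4}
$$

We have proved the following theorem.

**Theorem 4.1.** *Assume* (A). *If $\int_0^T\rho\,dt>0$, then the efficient frontier exists and consists of exactly the points that satisfy* (1.1) *and $Ex(T)\ge a$. For each $d\ge a$ there is exactly one efficient portfolio with $Ex(T)=d$, namely* (4.4) *with*

$$
\gamma=a+\frac{d-a}{1-e^{-\int_0^T\rho\,dt}}.
$$

*If $\int_0^T\rho\,dt=0$, then $u=0$ is the only efficient portfolio.*

This contains [19, Theorem 6.1], with its existence proviso removed, and the feedback [19, (5.12)]. The slope of the capital market line is $\|h\|$. For an arbitrary admissible portfolio, $\|w^\perp\|^2$ is the exact amount by which its variance exceeds the right side of (1.1).

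The weighted problem of [19] is solved by the same formulas. For $\mu>0$, (4.1) gives

$$
-Ex(T)+\mu\operatorname{Var}x(T)=\mu\Big\|w-\frac{h}{2\mu}\Big\|^2-a-\frac{\kappa}{4\mu}.
$$

The unique minimizer is $w=h/(2\mu)$, that is, (4.4) with $\gamma=a+e^{\int_0^T\rho\,dt}/(2\mu)$. This agrees with [19, (6.7)].

As a numerical check, take the example of [19], where $r=0.06$, $b=0.12$, $\sigma=0.15$, $T=1$, $x_0=1$, and $d=1.2$. Then $\kappa=e^{0.16}-1\approx0.1735$ and $c=(d-a)/\kappa\approx0.7963$. The standard deviation is $c\sqrt\kappa\approx0.3317$, and $\gamma\approx1.9963$. Both values match those found there.

## 5. Concluding Remarks

The proof consists of one completed square, one linear feedback, and one projection onto a line. Unlike the target and mean-field methods, it solves no intermediate control problem, and there is no value function or multiplier to find. It shares the projection with the state price method, but the vector onto which one projects is now a deterministic function, read off from the equation for the mean. Its norm is the elementary integral (4.2). The exponential martingale, its second moment, and the proof that it prices all admissible portfolios are therefore not needed, while Theorem 3.2 supplies existence and uniqueness together. Stochastic calculus enters only through (F1) and (F2); even Itô's formula is not used.

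The argument relies on two features of the model of [19]. Deterministic coefficients allow $r$, $\theta$, and $\rho$ to be taken outside the expectations in (3.4) and (3.5). The absence of portfolio constraints allows $w$ to range over the whole space. We make no claim about random coefficients or constrained portfolios, for which see [12], [3], and [7].
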